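\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}\def\F{\mathbb{F}}\def\G{\mathbb{G}}\def\H{\mathbb{H}}
\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}\def\Bc{\mathcal{B}}\def\Fc{\mathcal{F}}\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}\def\Pc{\mathcal{P}}\def\Rc{\mathcal{R}}
\def\drm{\mathrm{d}}

\title{Incentives, lockdown, and testing:\\ the representation of taxes from a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
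\maketitle

\begin{abstract}
Hubert, Mastrolia, Possama\"i and Warin describe the control of a stochastic SIS or SIR epidemic as a principal--agent problem. Their main theorem represents a tax uniquely by an initial term and a rate of indexation on the proportion of infected individuals, and identifies the best response of the population. We give a short and self-contained proof under their hypotheses: the initial proportions are positive, the testing policy determines a unique weak solution, the Hamiltonian has a unique maximiser, and the utility of the tax has a moment of some order $p>1$. The original proof rests on the $L^p$ theory of backward stochastic differential equations. We solve for the indexation rate alone, by one contraction on the whole horizon, whose estimate consists of the Cauchy--Schwarz inequality and a geometric series. There is no continuation-value process, no distinction between values of $p$, and no pasting of local solutions. We also prove the martingale representation property that the original argument leaves implicit, and find that the initial term is always a constant.
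\end{abstract}

\section{Introduction}

In 1987, Holmstr\"om and Milgrom \cite{HM} showed that a payment contingent on a Brownian output can be read as the final balance of an account, credited at each instant in proportion to the latest change in output. The coefficient of proportionality is what governs the agent's effort. Sannikov \cite{San}, and then Cvitani\'c, Possama\"i and Touzi \cite{CPT}, turned this observation into a general method. Hubert, Mastrolia, Possama\"i and Warin \cite{HMPW} brought it to epidemics, where the output is degenerate, since one Brownian motion drives both the susceptible and the infected. A proof of their main theorem, \cite[Theorem 4.7]{HMPW}, has to answer three questions.
\begin{enumerate}[label=$(\arabic*)$,itemsep=0pt]
\item Why is every payoff the sum of a constant and a stochastic integral against the noise?
\item Why does this remain true when the integrand also enters the drift, through the agent's Hamiltonian?
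\item Why does the integrand determine the agent's behaviour?
\end{enumerate}

\textbf{The linear representation.} The model is posed in weak form, so its filtration need not be generated by the noise. The answer to the first question comes from uniqueness in law, as shown by Jacod and Yor \cite{JY}. We include a proof, which follows Douglas \cite{Dou} for the density of stochastic integrals in $L^1$, and Yor \cite{Yor} for the passage to the limit. The third question is settled by the classical martingale verification argument, see Davis and Varaiya \cite{DV}, which we use as in \cite{CPT,HMPW}.

\medskip
\textbf{On the non-linear equation.} The second question carries the difficulty. It is usually answered by solving a backward stochastic differential equation (BSDE), in the sense of Pardoux and Peng \cite{PP}, for a continuation value $Y$ and an integrand $Z$. When $p=2$, It\^o's formula for $\mathrm e^{\kappa t}|Y_t|^2$ gives a contraction on the whole horizon. The theorem requires every $p>1$, for which there are two established routes. The first goes through \textit{a priori} estimates based on It\^o's formula, as in Briand, Delyon, Hu, Pardoux and Stoica \cite{BDHPS}, and in Bouchard, Possama\"i, Tan and Zhou \cite{BPTZ}, whose Theorem 4.1 is invoked in \cite{HMPW}. The second, due to El Karoui, Peng and Quenez \cite[Section 5]{EPQ}, finds a contraction on short intervals and joins the local solutions.

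The works closest to ours are those of Liang, Lyons and Qian \cite{LLQ} and of Cheridito and Nam \cite{CN}, from which we take the idea of a fixed point in one unknown. In particular, \cite[Corollary 2.4]{CN} eliminates $Y$ when the driver does not depend on it. For a general Lipschitz dependence on $Z$, their contractions need a short horizon or a small Lipschitz constant, and long horizons are reached by backward induction, see \cite[Theorem 3.1 and Proposition 3.7]{CN}. In another direction, Ekren and Nadtochiy \cite{EN} reduce discrete-time contracting problems without any martingale representation, and their contracts accordingly take a different form.

\medskip
\textbf{Our approach and technical results.} We measure an integrand $\zeta$ by the size of its tails,
\begin{equation}\label{eq:intro}
N(\zeta):=\sup_{t\in[0,T]}\mathrm e^{\kappa t}\,\E\bigg[\bigg(\int_t^T\zeta_s^2\,\drm s\bigg)^{p/2}\bigg]^{1/p}.
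\end{equation}
Exponential weights in a supremum norm go back to Bielecki \cite{Bie}. The point of \eqref{eq:intro} is that the weight stays outside the expectation, so that no stochastic calculus is needed to exploit it. For large $\kappa$, one line of inequalities, namely \eqref{eq:key}, makes the Picard map a contraction on $[0,T]$, whatever $p>1$ and $T$. We have not met this argument elsewhere, and it is the only ingredient that we claim as new. It yields the theorem of \cite{HMPW} under its original hypotheses, recalled in Section \ref{sec:rig}, without using any result on BSDEs.

\medskip
{\small\textbf{Notations.} The horizon $T>0$ is fixed, and $\|\cdot\|_r$ is the norm of $L^r$ under the reference probability. Processes are extended by $0$ after $T$, and integrands and controls are identified when they agree almost everywhere in $(t,\omega)$. We write $C^2_b$ for the bounded $C^2$ functions on $\R^2$ with bounded first and second derivatives.}

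\section{Informal model and main results}

\subsection{Controlled SIS/SIR dynamics}

Fix rates $\lambda,\mu,\nu,\gamma,\rho\geq0$, a volatility $\sigma>0$, and let $m:=\mu+\nu+\gamma+\rho$. The government chooses a testing policy $\alpha$ with values in $A:=[\varepsilon,1]$, where $\varepsilon\in(0,1)$. The population chooses a contact rate $\beta$ with values in $B:=[0,\beta^{\max}]$, where $\beta^{\max}>0$. In the absence of contacts, the proportions of susceptible and infected individuals follow
\begin{equation}\label{eq:SI}
\drm S_t=(\lambda-\mu S_t+\nu I_t)\drm t+\sigma\alpha_tS_tI_t\,\drm W_t,\qquad
\drm I_t=-mI_t\,\drm t-\sigma\alpha_tS_tI_t\,\drm W_t.
\end{equation}
Contacts add a flow $\beta_t\sqrt{\alpha_t}S_tI_t\,\drm t$ from $S$ to $I$. This is modelled by a change of probability, to a measure $\P^{\alpha,\beta}$.

\subsection{The Stackelberg equilibrium}

Along with $\alpha$, the government announces a tax $\chi$, payable at $T$. The population then solves
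\begin{equation}\label{eq:agent}
V_0^{\rm A}(\alpha,\chi):=\sup_{\beta}J(\beta),\qquad
J(\beta):=\E^{\P^{\alpha,\beta}}\bigg[\int_0^Tu(t,\beta_t,I_t)\drm t+U(-\chi)\bigg],
\end{equation}
where $u:[0,T]\times B\times[0,\infty)\to\R$ is continuous and $U$ is an increasing bijection of $\R$. The set of maximisers is $\Bc^\star(\alpha,\chi)$. Given continuous costs $c$ and $k$, the government solves
\begin{equation}\label{eq:principal}
V_0^{\rm P}:=\sup_{(\alpha,\chi)\in\Xi}\;\sup_{\beta\in\Bc^\star(\alpha,\chi)}\E^{\P^{\alpha,\beta}}\bigg[\chi-\int_0^T\big(c(I_t)+k(t,\alpha_t,S_t,I_t)\big)\drm t\bigg],
\end{equation}
where $\Xi$ encodes integrability and the participation constraint $V_0^{\rm A}(\alpha,\chi)\geq\underline v$.

\subsection{Main results and comparison}

Under the hypotheses of Section \ref{sec:rig}, Theorem \ref{thm:main} describes each tax with $U(-\chi)\in L^p$ by a number $Y_0$, which is the value of the population, and a process $Z$, which determines its best response. Corollary \ref{cor:gov} then turns \eqref{eq:principal} into a control problem in $(\alpha,Z)$.

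The argument remains a fixed-point argument, and $Z$ is the process found in \cite{HMPW}. What changes is the work needed to obtain it.
\begin{enumerate}[label=$(\roman*)$,itemsep=0pt]
\item The proof in \cite{HMPW} is brief because it quotes \cite{BPTZ}, whose estimates treat $p\geq2$ and $p<2$ separately. Inequality \eqref{eq:key} replaces that theory.
\item The shortest alternative known to us is to substitute the local contraction of \cite{EPQ} or \cite{CN}. One must then solve the equation on a short interval, construct a continuation value in $L^p$ to serve as the next terminal condition, iterate, and paste both existence and uniqueness. Here Banach's theorem is applied once, to $Z$ alone, and none of these steps occurs.
\item Both routes also need Lemma \ref{lem:linear} below. In a general filtration a BSDE contains an orthogonal martingale, and omitting it, as is done in \cite{HMPW}, amounts to that lemma. Making it explicit shows that $Y_0$ is constant, so that \cite[Lemma 4.8]{HMPW}, which deals with a random $Y_0$, is no longer needed.
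\end{enumerate}

\section{Incentive policy for the stochastic model}\label{sec:rig}

\subsection{The stochastic model}

\subsubsection{Canonical space}

We use the framework of \cite[Section 4.1]{HMPW}. The space $\Omega$ consists of triples made of two continuous real paths on $[0,T]$ and a measure on $[0,T]\times A$ whose first marginal is the Lebesgue measure. Its canonical process is $(S,I,\Lambda)$, with natural filtration $\F=(\Fc_t)_{t\in[0,T]}$. Fix $s_0,i_0>0$.\footnote{Positivity is implicit in \cite{HMPW}, where the map $b^\star$ is defined only for positive $s$ and $i$. If $s_0=0<i_0$ and $\lambda+\nu>0$, then $S_tI_t>0$ for $t>0$, and our proof is unchanged provided $mI_t\drm t+\drm I_t$ is read as a single integrator. In the other boundary cases $SI\equiv0$, and the model has no noise.} For $\varphi\in C_b^2$, set
\begin{gather*}
\mathcal L^a\varphi(s,i):=(\lambda-\mu s+\nu i)\partial_s\varphi-mi\,\partial_i\varphi+\tfrac12(\sigma asi)^2(\partial_s-\partial_i)^2\varphi,\\
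M_t(\varphi):=\varphi(S_t,I_t)-\iint_{[0,t]\times A}\mathcal L^a\varphi(S_r,I_r)\Lambda(\drm r,\drm a).
\end{gather*}

\begin{definition}\label{def:P}
For an $\F$-predictable, $A$-valued process $\alpha$, let $\Pc(\alpha)$ be the set of probabilities on $(\Omega,\Fc_T)$ under which
\begin{enumerate}[label=$(\roman*)$,itemsep=0pt]
\item $M(\varphi)$ is a local martingale for every $\varphi\in C^2_b$;
\item almost surely, $(S_0,I_0)=(s_0,i_0)$ and $\Lambda=\delta_{\phi_t}(\drm a)\drm t$ for some Borel function $\phi$;
\item \eqref{eq:SI} holds, with $W$ a Brownian motion of the completed filtration.
\end{enumerate}
The policy $\alpha$ is admissible, written $\alpha\in\Ac$, if $\Pc(\alpha)$ has exactly one element $\P^\alpha$.
\end{definition}

Each equation in \eqref{eq:SI} is linear in its own unknown. Hence $I$ is $i_0$ times a stochastic exponential, and $S$, whose source term $\lambda+\nu I$ is non-negative, is at least $s_0$ times another. Thus $S$ and $I$ are positive, as \cite{HMPW} requires, and $W$ is determined by $(S,I,\alpha)$. Adding the equations gives $S+I\leq s_0+i_0+\lambda T$.

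Fix $\alpha\in\Ac$ and $p>1$. Write $\P:=\P^\alpha$, let $\E$ be the corresponding expectation, and let $\G=(\Gc_t)_{t\in[0,T]}:=\F^{\P+}$ be the completed right-continuous filtration, for which $W$ is still a Brownian motion. A $\G$-predictable process agrees $\drm t\otimes\P$--a.e.\ with an $\F$-predictable one, and we always choose such a version. For predictable $\zeta$ and $t\geq0$, define
\[
|\zeta|_t:=\bigg\|\bigg(\int_t^\infty\zeta_s^2\,\drm s\bigg)^{1/2}\bigg\|_p,\qquad
\Hc^p:=\big\{\zeta:|\zeta|_0<\infty\big\},\qquad
\H^p(\P^\alpha):=\big\{Z:\sigma\alpha SIZ\in\Hc^p\big\}.
\]
The space $(\Hc^p,|\cdot|_0)$ is a Banach space.

\subsubsection{Impact of the interaction}

Let $\Bc$ be the set of $\F$-predictable, $B$-valued processes, over which the supremum in \eqref{eq:agent} is taken. For $\beta\in\Bc$, the process $\theta:=\beta/(\sigma\sqrt\alpha)$ is bounded by $L:=\beta^{\max}/(\sigma\sqrt\varepsilon)$. Set
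\[
\frac{\drm\P^{\alpha,\beta}}{\drm\P}:=\exp\bigg(-\int_0^T\theta_t\,\drm W_t-\frac12\int_0^T\theta_t^2\,\drm t\bigg),\qquad
W^\beta:=W+\int_0^\cdot\theta_t\,\drm t.
\]
By Girsanov's theorem, $W^\beta$ is a $\P^{\alpha,\beta}$--Brownian motion. The density is positive and has moments of all orders, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
L^p(\P)\subset L^1(\P^{\alpha,\beta}).
\end{equation}

\begin{assumption}\label{ass}
For all $t\in[0,T]$, $s,i>0$, $z\in\R$ and $a\in A$, the function $b\mapsto u(t,b,i)-b\sqrt a\,siz$ has a unique maximiser $b^\star(t,s,i,z,a)$ on $B$, and $b^\star$ is Borel measurable.
\end{assumption}

This is \cite[Assumption 4.5]{HMPW}, which asks for a unique Borel selection of maximisers. Indeed, a second maximiser at one point would give a second selection.

\subsection{Optimal interaction of the population}

\subsubsection{The representation theorem}

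\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\alpha\in\Ac$ and $p>1$, and let $\chi$ be $\Fc_T$-measurable with $U(-\chi)\in L^p(\P^\alpha)$. There is exactly one pair, made of an $\Fc_0^{\P^\alpha+}$-measurable $Y_0$ and a process $Z\in\H^p(\P^\alpha)$, such that $\P^\alpha$--a.s.
\begin{equation}\label{eq:rep}
U(-\chi)=Y_0-\int_0^T\Big(mI_tZ_t+u(t,\beta_t^\star,I_t)-\beta_t^\star\sqrt{\alpha_t}S_tI_tZ_t\Big)\drm t-\int_0^TZ_t\,\drm I_t,
\end{equation}
where $\beta^\star_t:=b^\star(t,S_t,I_t,Z_t,\alpha_t)$. Moreover, $Y_0$ is a constant, $V_0^{\rm A}(\alpha,\chi)=Y_0$, and $\Bc^\star(\alpha,\chi)=\{\beta^\star\}$.
\end{theorem}

Apart from the basic rules of stochastic calculus and the theorems of Hahn--Banach and Banach, we use three textbook facts on continuous local martingales $M$ with $M_0=0$, see Kallenberg \cite[Chapters 7 and 17]{Kal}. Write $M^*:=\sup_{t\leq T}|M_t|$.
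\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item Doob: if $M$ is a martingale, then $\eta\,\P[M^*>\eta]\leq\|M_T\|_1$ for $\eta>0$, and $\|M^*\|_p\leq\frac p{p-1}\|M_T\|_p$.
\item Burkholder--Davis--Gundy: for $r\geq1$, $\|M^*\|_r$ and $\|\langle M\rangle_T^{1/2}\|_r$ are comparable, with constants depending only on $r$. In particular, $M$ is a martingale if $\langle M\rangle_T^{1/2}$ is integrable.
\item For a sequence $(M^n)$, $(M^n)^*\to0$ in probability if and only if $\langle M^n\rangle_T\to0$ in probability.
\end{enumerate}

\subsubsection{The general analysis}

The first lemma is the classical one \cite{Dou,JY,Yor}.

\begin{lemma}\label{lem:linear}
Every $X\in L^p(\P)$ can be written in exactly one way as $X=y+\int_0^T\zeta_t\,\drm W_t$ with $(y,\zeta)\in\R\times\Hc^p$, and then $y=\E[X]$. The linear map $\Rc:X\mapsto\zeta$ satisfies
\begin{enumerate}[label=$(\alph*)$,itemsep=0pt]
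\item $|\Rc X|_0\leq C_p\|X\|_p$, for a constant $C_p>0$ depending only on $p$;
\item $\Rc X=0$ on $[t,T]$ whenever $X$ is $\Gc_t$-measurable.
\end{enumerate}
Furthermore, $\Gc_0$ is trivial.
\end{lemma}

\begin{proof}
We claim that the variables $y+\int_0^T\zeta_t\,\drm W_t$, with $y\in\R$ and $\zeta$ bounded and predictable, are dense in $L^1(\P)$. If not, the Hahn--Banach theorem gives a non-zero $g$, with $|g|\leq1/2$, orthogonal to all of them. Then $\Q:=(1+g)\P$ is a probability equivalent to $\P$. Testing against $\zeta=\mathbf 1_C\mathbf 1_{(s,t]}$, $C\in\Gc_s$, shows that $W$ is a $\Q$-martingale, hence a $\Q$--Brownian motion by L\'evy's characterisation. Almost sure identities and stochastic integrals are unaffected by an equivalent change of measure, so $\Q$ satisfies $(ii)$ and $(iii)$ of Definition \ref{def:P}. Next, It\^o's formula and uniqueness of the semimartingale decomposition give, under $\P$,
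\[
M(\varphi)=M_0(\varphi)+\int_0^\cdot\sigma\alpha_tS_tI_t\,(\partial_s\varphi-\partial_i\varphi)(S_t,I_t)\,\drm W_t.
\]
The integrand is bounded, so $M(\varphi)$ is a $\Q$-martingale. Thus $\Q\in\Pc(\alpha)=\{\P\}$, which contradicts $g\neq0$.

Given $X\in L^p(\P)$, choose such variables $y_n+\int_0^T\zeta^n_t\,\drm W_t$ converging to $X$ in $L^1(\P)$. Then $y_n\to\E[X]$, and by (F1) and (F3), $\int_0^T(\zeta^n_t-\zeta^{n'}_t)^2\drm t\to0$ in probability as $n,n'\to\infty$. A subsequence therefore converges, almost surely in $L^2([0,T])$, to a predictable process $\zeta$. Conditioning on $\Gc_t$ and passing to the limit with (F3), we obtain
\begin{equation}\label{eq:cond}
\E[X|\Gc_t]=\E[X]+\int_0^t\zeta_s\,\drm W_s,\quad t\in[0,T].
\end{equation}
Now (F1) and (F2) give $(a)$. If $X$ is $\Gc_t$-measurable, the left side of \eqref{eq:cond} is constant in time on $[t,T]$, which gives $(b)$. Taking $t=0$ shows that $\Gc_0$ is trivial. Finally, by (F2), any representation with $\zeta\in\Hc^p$ satisfies \eqref{eq:cond}, which determines $\zeta$.
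\end{proof}

The second lemma replaces the theory of BSDEs.

\begin{lemma}\label{lem:nonlinear}
Let $f_t(z)$ be predictable in $(t,\omega)$ and $L$-Lipschitz in $z\in\R$, with $f(0)$ bounded. For every $\xi\in L^p(\P)$, there is exactly one $(y,\zeta)\in\R\times\Hc^p$ such that
\begin{equation}\label{eq:nonlinear}
\xi+\int_0^Tf_t(\zeta_t)\,\drm t=y+\int_0^T\zeta_t\,\drm W_t.
\end{equation}
\end{lemma}

\begin{proof}
For $\zeta\in\Hc^p$, the left side $X(\zeta)$ of \eqref{eq:nonlinear} belongs to $L^p(\P)$, by the Cauchy--Schwarz inequality in time. By Lemma \ref{lem:linear}, \eqref{eq:nonlinear} says exactly that $y=\E[X(\zeta)]$ and that $\zeta$ is a fixed point of $\Gamma\zeta:=\Rc X(\zeta)$. Let
\[
\kappa:=(4C_pL)^2,\qquad N(\zeta):=\sup_{t\geq0}\mathrm e^{\kappa t}|\zeta|_t.
\]
Since $|\zeta|_0\leq N(\zeta)\leq\mathrm e^{\kappa T}|\zeta|_0$, the norm $N$ is complete on $\Hc^p$.

Take $\zeta,\zeta'\in\Hc^p$, put $\delta:=\zeta-\zeta'$, and fix $t\in[0,T]$. By $(b)$, the integral over $[0,t]$ does not affect $\Gamma\zeta-\Gamma\zeta'$ on $[t,T]$, where this process thus equals $\Rc\int_t^T(f_s(\zeta_s)-f_s(\zeta'_s))\drm s$. Apply $(a)$, and then the Cauchy--Schwarz inequality on consecutive intervals of length $1/\kappa$:
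\begin{equation}\label{eq:key}
|\Gamma\zeta-\Gamma\zeta'|_t
\leq C_pL\,\bigg\|\int_t^T|\delta_s|\,\drm s\bigg\|_p
\leq\frac{C_pL}{\sqrt\kappa}\sum_{j\geq0}|\delta|_{t+j/\kappa}
\leq\frac{\mathrm e^{-\kappa t}N(\delta)}4\sum_{j\geq0}\mathrm e^{-j}
\leq\frac{\mathrm e^{-\kappa t}N(\delta)}2.
\end{equation}
Hence $N(\Gamma\zeta-\Gamma\zeta')\leq N(\zeta-\zeta')/2$, and $\Gamma$ has a unique fixed point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $\xi:=U(-\chi)$ and
\[
h_t(b,z):=u(t,b,I_t)-\frac{bz}{\sigma\sqrt{\alpha_t}},\qquad f_t(z):=\max_{b\in B}h_t(b,z).
\]
The maximum may be computed as a supremum over rational $b$, so $f$ is predictable. It is $L$-Lipschitz in $z$, and $f(0)$ is bounded because $I$ is.

As $SI>0$, the substitution $\zeta=\sigma\alpha SIZ$ is a bijection from $\H^p(\P^\alpha)$ onto $\Hc^p$. It gives
\[
h_t(b,\zeta_t)=u(t,b,I_t)-b\sqrt{\alpha_t}S_tI_tZ_t,\qquad \zeta_t\,\drm W_t=-Z_t(mI_t\,\drm t+\drm I_t),
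\]
and $\beta^\star_t$ is the only maximiser of $h_t(\cdot,\zeta_t)$. Thus \eqref{eq:rep} is \eqref{eq:nonlinear} with $y=Y_0$. Every $\Gc_0$-measurable variable is constant, so Lemma \ref{lem:nonlinear} proves existence and uniqueness.

For $\beta\in\Bc$, rewriting \eqref{eq:nonlinear} in terms of $W^\beta$ gives
\[
\xi+\int_0^Tu(t,\beta_t,I_t)\drm t=Y_0-\int_0^T\big(f_t(\zeta_t)-h_t(\beta_t,\zeta_t)\big)\drm t+\int_0^T\zeta_t\,\drm W^\beta_t.
\]
By \eqref{eq:holder}, both $\xi$ and $(\int_0^T\zeta_t^2\drm t)^{1/2}$ are $\P^{\alpha,\beta}$-integrable. The last integral then has zero mean by (F2), and
\begin{equation}\label{eq:gap}
J(\beta)=Y_0-\E^{\P^{\alpha,\beta}}\bigg[\int_0^T\big(f_t(\zeta_t)-h_t(\beta_t,\zeta_t)\big)\drm t\bigg].
\end{equation}
The integrand is non-negative and vanishes exactly where $\beta_t=\beta_t^\star$. Since $\beta^\star\in\Bc$ and $\P^{\alpha,\beta}$ is equivalent to $\P$, we conclude that $V_0^{\rm A}(\alpha,\chi)=Y_0$ and that $\beta^\star$ is the only maximiser.
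\end{proof}

\subsection{The government's problem}

We finally recover \cite[Lemma 4.9]{HMPW}. Fix $p>1$, and let $\Xi$ be the set of pairs $(\alpha,\chi)$ with $\alpha\in\Ac$, $U(-\chi)\in L^p(\P^\alpha)$ and $V_0^{\rm A}(\alpha,\chi)\geq\underline v$. In \eqref{eq:principal}, an expectation is $-\infty$ if the negative part is not integrable. For $y\in\R$ and $Z\in\H^p(\P^\alpha)$, denote by $Y_T^{y,Z}$ the right side of \eqref{eq:rep} with $Y_0=y$, and let $\P^{\star,\alpha,Z}:=\P^{\alpha,\beta^\star}$.

\begin{corollary}\label{cor:gov}
Under Assumption \ref{ass},
\[
V_0^{\rm P}=\sup_{\alpha\in\Ac}\;\sup_{Z\in\H^p(\P^\alpha)}\E^{\P^{\star,\alpha,Z}}\bigg[-U^{-1}\big(Y_T^{\underline v,Z}\big)-\int_0^T\big(c(I_t)+k(t,\alpha_t,S_t,I_t)\big)\drm t\bigg].
\]
\end{corollary}

\begin{proof}
We have $Y_T^{y,Z}=y-\int_0^Tf_t(\zeta_t)\drm t+\int_0^T\zeta_t\,\drm W_t$, which lies in $L^p(\P^\alpha)$ by (F2). Theorem \ref{thm:main} therefore shows that, for a given $\alpha$, the taxes with $(\alpha,\chi)\in\Xi$ are exactly the variables $-U^{-1}(Y_T^{y,Z})$ with $y\geq\underline v$ and $Z\in\H^p(\P^\alpha)$, up to null sets. The best response does not depend on $y$, while the tax decreases in $y$. Hence one may take $y=\underline v$.
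\end{proof}

\section{Extensions and generalisations}

\subsection{Hamiltonians with several maximisers}

Lemmas \ref{lem:linear} and \ref{lem:nonlinear} and identity \eqref{eq:gap} do not use Assumption \ref{ass}. Without it, each tax with $U(-\chi)\in L^p(\P^\alpha)$ still has a unique representation \eqref{eq:nonlinear}. The smallest maximiser of $h_t(\cdot,\zeta_t)$ is predictable, because it is at most $b_0\in B$ exactly when $\max_{0\leq b\leq b_0}h_t(b,\zeta_t)=f_t(\zeta_t)$. So $V_0^{\rm A}(\alpha,\chi)=y$, and $\Bc^\star(\alpha,\chi)$ consists of the controls that maximise $h_t(\cdot,\zeta_t)$ almost everywhere.

\subsection{Dependence on the tax}

Fix $\alpha\in\Ac$, and let $\zeta,\zeta'$ be the integrands associated with $\xi,\xi'\in L^p(\P^\alpha)$. If $\Gamma$ is the map attached to $\xi$, then $\zeta-\zeta'=\Gamma\zeta-\Gamma\zeta'+\Rc(\xi-\xi')$. Inequality \eqref{eq:key} and Lemma \ref{lem:linear}$(a)$ give
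\[
|\zeta-\zeta'|_0\leq N(\zeta-\zeta')\leq2N\big(\Rc(\xi-\xi')\big)\leq2C_p\,\mathrm e^{16C_p^2L^2T}\|\xi-\xi'\|_p.
\]
The indexation rate is thus a Lipschitz function of the utility of the tax, from $L^p(\P^\alpha)$ to $\H^p(\P^\alpha)$, with a constant independent of the testing policy.

\end{document}
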